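\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsthm,amsmath,amssymb}
\usepackage[round]{natbib}

\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}

\newcommand{\R}{\mathbb R}
\newcommand{\Q}{\mathbb Q}
\newcommand{\G}{\mathbf G}
\newcommand{\A}{\mathbf A}
\newcommand{\Y}{\mathbf Y}
\newcommand{\PP}{\mathbf P}
\newcommand{\cA}{\mathcal A}
\newcommand{\cE}{\mathcal E}
\newcommand{\cF}{\mathcal F}
\newcommand{\cI}{\mathcal I}
\newcommand{\cL}{\mathcal L}
\newcommand{\cN}{\mathcal N}
\newcommand{\cR}{\mathcal R}
\newcommand{\cT}{\mathcal T}
\newcommand{\cU}{\mathcal U}
\newcommand{\cW}{\mathcal W}
\newcommand{\cX}{\mathcal X}
\newcommand{\cY}{\mathcal Y}
\newcommand{\cZ}{\mathcal Z}
\DeclareMathOperator{\co}{co}
\DeclareMathOperator{\ch}{ch}
\DeclareMathOperator{\rank}{rank}
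\allowdisplaybreaks

\title{Leave-One-Out Rank Identifies the Graph in Discrete Latent
Bipartite Graphical Models, Sparse or Dense}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We prove that the graph of a discrete latent bipartite graphical model is identifiable under a rank condition: the conditional probability table of the observed layer keeps full column rank when any one observed variable is left out. This replaces the requirement in \citet{gu2025} that each of the $K$ latent variables have two pure children. The result has three features. First, it holds at \emph{every} collection of tables meeting the condition, for almost every latent distribution, and it also identifies $K$ and the continuous parameters. Second, it needs no pure children and no sparsity. The complete graph and arbitrary smooth injective links are allowed, provided the number of table parameters in the fitted family is below the number of latent configurations by a factor of order $J\log J$, where $J$ is the number of observed variables. Third, it applies with $J=K+1$, where ranks of unfoldings need not carry any information, and with $J<K$ when the observed variables have more categories. The proof rests on an expansion inequality for spans of product tensors, obtained by a method from additive combinatorics.
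\end{abstract}

\noindent\textbf{Keywords:} Algebraic Statistics, Identifiability, Latent Variable Model, Pl\"unnecke Inequality, Structure Learning.

\section{Introduction}

Many statistical models explain a set of categorical responses by a layer of categorical latent variables. Symptoms are explained by diseases, test answers by skills, and pixels by hidden features. A bipartite \emph{loading graph} records which latent variables act on which responses, and the latent variables get their meaning from this graph. One therefore needs to know when the distribution of the responses determines it.

\citet{gu2025} gave a sufficient condition that does not depend on a parametric form: every latent variable has two \emph{pure} children, that is, children with no other parent. The graph and the number $K$ of latent variables can then be read from the ranks of unfoldings of the population tensor. One consequence of having two pure children is that no single response is indispensable. After any one is deleted, the latent configurations still have linearly independent response distributions. In this article we show that this consequence is enough to identify the graph, for almost every latent distribution, in any model family that is not close to saturated.

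\subsection{Literature and Related Work}

Most general results use the uniqueness theorem of \citet{kruskal1977}, following \citet{allman2009}. \citet{guxu2021} and \citet{zhang2026} prove generic identifiability without pure children. Their graphs contain two disjoint matchings of the latent variables into the observed ones, and a further child for each latent variable. \citet{leegu2025} treat all nondegenerate tables with binary latent variables, under two triangular blocks and a further child for each latent variable. For binary variables these results on the graph need $J\ge 2K+1$ responses, and that of \citet{gu2025} needs $J\ge 2K$. Each uses two disjoint groups of responses that separately have full rank. For Boolean factor models, whose tables have two distinct columns, \citet{linxu2026} give conditions without pure children by a different method.

The closest precedent for our use of the latent distribution is the ``blessing of dependence'' of \citet{gu2022,gu2023}. There, a generic latent distribution makes two children per latent variable sufficient, either when all children are pure or in the conjunctive (DINA) model.

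We borrow several tools. The minimal-growth argument in Lemma \ref{lem-growth} is due to \citet{petridis2012}. See \citet{murphy2015} for sums of different sets, and \citet{lecouvey2014} and \citet{beck2017} for versions in fields and algebras. Proving uniqueness by examining a tangent space is in the spirit of \citet{chiantini2012}. Recovering a graph by counting mixture components is due to \citet{kivva2021}.

\subsection{Our Contributions}

Theorem \ref{thm-main} replaces two pure children, and more generally two full-rank groups, by the leave-one-out rank condition. The tables are fixed and need not be generic. One theorem therefore covers noisy-OR, logistic and probit tables on graphs of any density, interactions of high order, and unrestricted tables with up to $K-O(\log J)$ parents. The competing model may have any graph and any parameter value in the family, and need not satisfy a rank condition.

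Theorem \ref{thm-free} allows further responses with arbitrary tables, and competing models of any size and density. For every $K\ge3$ it includes all graphs of \citet{gu2025}, and it identifies their continuous parameters as well.

The main new ingredient is Proposition \ref{prop-expand}. It says that a competing model which replaces $M$ latent classes can match the data only if the latent distribution satisfies a number of linear equations of order at least $M/(J\log J)$. A model with few parameters cannot adjust to that many equations.

These gains have a price. The latent distribution must avoid a null set, which may contain the distributions with independent coordinates. Section \ref{sec-limits} shows that this is unavoidable under our condition. The rank tests of \citet{gu2025} and the results based on Kruskal's theorem do accommodate such distributions. Also, we prove uniqueness and do not give an efficient algorithm.

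Section \ref{sec-model} describes the model and Section \ref{sec-prelim} the linear spaces attached to it. Section \ref{sec-id} states the results, and Section \ref{sec-disc} discusses them. The proofs are in the Supplementary Material.

\section{General Model Setup}\label{sec-model}

\subsection{Notations and Background}

Write $[J]=\{1,\dots,J\}$. The observed variables $Y_1,\dots,Y_J$ take values in $\{0,\dots,V-1\}$. The latent vector $\A=(A_1,\dots,A_K)$ takes values in $\cA=\{0,\dots,H-1\}^K$. Here $V,H\ge2$ are fixed, and $N=H^K$. The graph is a matrix $\G\in\{0,1\}^{J\times K}$. Let $\co(j)$ be the set of parents of $Y_j$, let $\co(S)=\bigcup_{j\in S}\co(j)$, and let $\ch(L)$ be the set of $j$ with a parent in $L\subseteq[K]$. Graphs that differ by a column permutation are regarded as equal.

A \emph{model} is a triple $(\G,\Theta,\nu)$. The vector $\nu=(\nu_a)_{a\in\cA}$ is a positive distribution. The \emph{tables} $\Theta$ consist of the probability vectors $\theta_j(a)=\mathbb P(Y_j=\cdot\mid\A=a)\in\R^V$, which depend on $a$ only through $a_{\co(j)}$. The responses are independent given $\A$, so their distribution is the tensor
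\[
\cT=\sum_{a\in\cA}\nu_a\,\theta_1(a)\otimes\cdots\otimes\theta_J(a).
\]
For $S\subseteq[J]$, let $\PP_S$ be the $V^{|S|}\times N$ matrix with columns $t_a^S=\bigotimes_{j\in S}\theta_j(a)$. Null sets of latent distributions refer to Lebesgue measure on the simplex.

\subsection{Model Assumptions}

\begin{assumption}[Leave-one-out rank on $S$]\label{as-loo}
For every $j\in S$, the matrix $\PP_{S\setminus\{j\}}$ has rank $N$.
\end{assumption}

When $S$ is not mentioned it is $[J]$. The assumption forces $|S|\ge2$. The rank of $\PP_S$ is nondecreasing in $S$, because a variable can be summed out. Hence Assumption \ref{as-loo} holds whenever two disjoint groups of responses have full rank. Our second assumption is used to pass from latent classes to a graph.

\begin{assumption}[Distinct columns]\label{as-distinct}
For every $j$, $\theta_j(a)=\theta_j(b)$ only if $a_{\co(j)}=b_{\co(j)}$.
\end{assumption}

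This is the nondegeneracy condition used by \citet{leegu2025}. It would not be enough to ask that every edge have some effect. To see this, take binary $A_1,A_2$ and observe two noisy copies of each of $A_1$, $A_2$ and $A_1+A_2 \pmod 2$. Any two of these three bits can serve as the latent variables. This gives three different graphs, each with two pure children per latent variable. In particular, Theorem 1 of \citet{gu2025} should be read as a statement about generic parameters, as in its proof.

\subsection{Model Examples}\label{sec-examples}

A \emph{specification} gives, for each $j$, a linear space $\cF_j\subseteq\R^{\cA}$ and an injective $C^1$ link $f_j:\R^{V-1}\to\{x\in\R^V:\sum_y x_y=1\}$. Its tables are those of the form
\[
\theta_j(a)=f_j(\eta_j(a)),\qquad \eta_j\in\cF_j^{V-1},
\]
with nonnegative entries. Tables with fewer than $K$ latent variables are viewed as functions on $\cA$ that ignore the extra coordinates.

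Let $h_j$ be the largest diagonal entry of the orthogonal projector onto $\cF_j$, which is the maximal leverage in the sense of regression. Put
\[
\Lambda=(V-1)\sum_{j=1}^J h_j,\qquad \Gamma_n=(V-1)\,n\log_2(4n).
\]
We call the specification \emph{light} if $\Gamma_J\Lambda<1$.

In the usual examples, $\cF_j$ is spanned by all functions of $a_L$ as $L$ runs through a list of subsets of $[K]$. Such a space is invariant under translations of $\cA$ modulo $H$, so its projector has constant diagonal and $h_j=\dim\cF_j/N$. With $p=(V-1)\sum_j\dim\cF_j$ the number of table parameters, lightness then means
\begin{equation}\label{eq-light}
p<H^K/\Gamma_J .
\end{equation}

\noindent\textbf{First Family of Examples: Parametric Tables on Arbitrary Graphs.}
Let $\cF_j$ consist of all effects of order at most $r$ in all $K$ latent variables. This one specification contains every graph, and
\[
p=(V-1)J\sum_{i=0}^r\binom Ki(H-1)^i .
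\]
The case $r=1$ gives noisy-OR, logistic and probit tables, and the conditional tables of restricted Boltzmann machines. If $H=2$, $J$ is polynomial in $K$ and $K$ is large, then \eqref{eq-light} holds for all $r\le(\frac12-\epsilon)K$, for any fixed $\epsilon>0$.

\medskip
\noindent\textbf{Second Family of Examples: Unrestricted Tables.}
Given a graph, let $\cF_j$ be all functions of $a_{\co(j)}$ and let $f_j$ be affine. If each response has at most $d$ parents, then $p\le(V-1)JH^d$. All these finitely many specifications are light when
\begin{equation}\label{eq-degree}
d<K-\log_H\{(V-1)J\,\Gamma_J\}.
\end{equation}

\section{The Span of the Latent Classes and Technical Preliminaries}\label{sec-prelim}

Fix $S\subseteq[J]$ with $|S|=n$, and abbreviate $t_a=t_a^S$ and $\PP=\PP_S$. Let $\cW$ be the column space of $\PP$. The distribution of $\Y_S$ is $\PP\nu\in\cW$. By a \emph{product tensor} we mean $\bigotimes_{j\in S}x_j$, where each $x_j\in\R^V$ sums to one. Its factors are its marginals, so they are determined by it.

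A \emph{perturbation} $v$ is a family of vectors $v_j(a)\in\R^V$, $j\in S$, that sum to zero and depend on $a$ only through $a_{\co(j)}$. It \emph{moves} $a$ if $v_j(a)\neq0$ for some $j$. The derivative of $\PP$ in the direction $v$ is the matrix $\dot\PP(v)$ with columns
\[
\sum_{j\in S}v_j(a)\otimes t_a^{S\setminus\{j\}},
\]
where $v_j(a)$ is placed in mode $j$.

\section{Identifiability of the Bipartite Graph via Leave-One-Out Rank}\label{sec-id}

\subsection{Main Results}

\begin{definition}
Two models have \emph{the same latent classes} if there is a bijection $\pi$ between their latent configurations such that $\nu'_b=\nu_{\pi(b)}$ and $\theta'_j(b)=\theta_j(\pi(b))$ for all $j$ and $b$.
\end{definition}

Thus all continuous parameters agree up to the labels of the configurations.

\begin{theorem}\label{thm-main}
Fix a light specification, and fix any graph $\G$ and any tables $\Theta$ satisfying Assumption \ref{as-loo}. For almost every $\nu$ the following holds. Every model $(\G',\Theta',\nu')$ with $K'\le K$ latent variables, tables in the specification, and the same tensor as $(\G,\Theta,\nu)$ has $K'=K$ and the same latent classes. If both models satisfy Assumption \ref{as-distinct}, then $\G'=\G$.
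\end{theorem}

A countable union of null sets is null, so the specification may itself be unknown within a countable list. The restriction $K'\le K$ identifies $K$ as the smallest possible number of latent variables. It disappears when both models satisfy the hypotheses and avoid their null sets. Indeed, a light specification stays light when ignored coordinates are added, and we may apply the theorem to the larger model.

The next theorem puts conditions on only part of the true graph. It puts no bound on the size or density of the competing graph, and asks instead that the competing latent distribution also avoid a null set.

\begin{theorem}\label{thm-free}
To every collection of tables $\Theta$ one can attach a null set $\cN(\Theta)$ with the following property. Let $(\G,\Theta,\nu)$ be a model with $\nu\notin\cN(\Theta)$. Suppose that some set $S$ of $n$ responses satisfies one of these conditions:
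\begin{itemize}
\item[(a)] Assumption \ref{as-loo} holds on $S$, and each $j\in S$ has at most $d$ parents, where $H^{K-d}>2n(V-1)\Gamma_n$;
\item[(b)] $S$ consists of two pure children of each latent variable, their tables have rank $H$, and $H^{K-1}\ge3$.
\end{itemize}
Let $(\G',\Theta',\nu')$ be a model with any number of latent variables, each with at least two children. Suppose it satisfies Assumption \ref{as-distinct}, has $\nu'\notin\cN(\Theta')$, and has the same tensor. Then the two models have the same latent classes, and $K'=K$. If $\Theta$ satisfies Assumption \ref{as-distinct}, then $\G'=\G$.
\end{theorem}

Condition (b) is that of \citet{gu2025}, apart from the cases $K=1$ and $K=H=2$. We derive the two theorems from two propositions. The first concerns new latent classes, and the second infinitesimal changes of the existing ones.

\begin{proposition}[New Classes Enlarge the Span]\label{prop-expand}
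Let Assumption \ref{as-loo} hold on $S$. If $x_1,\dots,x_M$ are linearly independent product tensors, none equal to any $t_a$, then
\[
\rank(\PP,\ x_1,\dots,x_M)\ge N+M/\Gamma_n .
\]
\end{proposition}

\begin{proposition}[Moved Classes Enlarge the Span]\label{prop-tangent}
Let Assumption \ref{as-loo} hold on $S$. If $v$ moves $M$ configurations, then
\[
\rank(\PP,\ \dot\PP(v))\ge N+M/\Gamma_n .
\]
\end{proposition}

For $V=2$, the constant in Proposition \ref{prop-expand} is optimal up to the logarithm. Take $n=N$ and $t_a=u_a^{\otimes n}$ with distinct $u_a$. Assumption \ref{as-loo} holds by the Vandermonde determinant. Any $n+1$ further tensors $u^{\otimes n}$ are linearly independent, yet they raise the rank by only one.

Assumption \ref{as-loo} can often be checked from the graph.

\begin{proposition}\label{prop-check}
Assumption \ref{as-loo} holds in each of the following cases.
\begin{itemize}
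\item[(a)] For every nonempty $L\subseteq[K]$, at least two responses have exactly one parent in $L$. Moreover, in each table, the $H$ columns obtained by varying any one parent with the others fixed are linearly independent. (For $H=2$ this follows from Assumption \ref{as-distinct}.)
\item[(b)] $V\ge H$ and
\begin{equation}\label{eq-hall}
|\ch(L)|\ge|L|+1\quad\text{for every nonempty }L\subseteq[K].
\end{equation}
The links are real analytic, each $\cF_j$ contains all functions of any single parent of $Y_j$, and $\eta$ lies outside a null set.
\item[(c)] $V\ge H^m$, and $[K]$ splits into $m$ groups such that \eqref{eq-hall} holds for $L$ within each group. The tables are unrestricted and lie outside a null set.
\end{itemize}
\end{proposition}

Part (a) uses the triangular rank argument of \citet[Lemma 1]{leegu2025}. Parts (b) and (c) use the matching argument of \citet{guxu2021}. The difference is that the triangular blocks or matchings used for different omitted responses may overlap almost completely.

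As an illustration, take $K=15$ and $J=16$ binary variables with logistic or probit main effects. Then $p\Gamma_J=256\cdot96<2^{15}$. Hence every graph satisfying \eqref{eq-hall}, however dense, is identified at almost every parameter. For another, take $V=4$, $H=2$ and $J=9$, and place $K=16$ latent variables on the edges of two paths through all nine responses. Part (c) applies and \eqref{eq-degree} holds with $d=4$. So nine responses identify sixteen latent variables with unrestricted tables, among all graphs with at most four parents per response.

\subsection{A Toy Example Illustrating the Proof Idea}

Let $V=H=2$, $K=12$ and $J=13$, and let $A_k$ have children $Y_k$ and $Y_{k+1}$. The latent variables are the edges of a path. Every nonempty set of edges has at least two leaves. By Proposition \ref{prop-check}(a), \emph{all} tables with distinct columns satisfy Assumption \ref{as-loo}.

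Consider a competing model with at most two parents per response, and suppose $M\geq1$ of its $4096$ latent classes are new. Each column of a competing table is used by at least $1024$ classes. It is fixed at a true value unless all of these classes are new. The competitor thus has at most $13M/1024<M/78$ free parameters. On the other hand $\Gamma_{13}<75$, and Proposition \ref{prop-expand} implies that it matches $\cT$ only if $\nu$ satisfies more than $M/75$ independent linear equations. There are more equations than parameters, so almost no $\nu$ admits such a competitor.

Ranks of unfoldings cannot give this conclusion. Place the latent variables on the edges of any tree on the responses, and let $Y_j$ be the sum modulo two of its parents. Then $\cT$ is an arbitrary distribution on the words of even weight. Each unfolding of $\cT$ consists of two diagonal blocks of equal shape with free entries, and each proper marginal is arbitrary. So all unfoldings can have full rank. Since minors are polynomials, they have full rank at almost every parameter. Generically, all trees therefore give the same ranks.

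\subsection{Necessity of the Conditions}\label{sec-limits}

Let $V=H$. None of the three main hypotheses of Theorem \ref{thm-main} can be removed.

First, by Proposition \ref{prop-check}(b), Assumption \ref{as-loo} holds for almost all unrestricted tables on every graph satisfying \eqref{eq-hall}. The remaining graphs are not identifiable.

\begin{proposition}\label{prop-necessary}
Let $V=H$ and $K\ge2$. Consider a model with positive tables satisfying Assumption \ref{as-distinct}, in which every latent variable has a child and \eqref{eq-hall} fails. Then its tensor also arises from a model with a different graph and at most $K$ latent variables. That model satisfies Assumption \ref{as-distinct}, and each of its responses has either its original parents or at most two parents.
\end{proposition}

Second, let $J=K+1$ and choose any $j$. Every positive tensor is reproduced by taking the $Y_i$, $i\ne j$, as the latent variables and giving $Y_j$ all of them as parents. This specification has $\Lambda=(H-1)(1+KH^{1-K})\le2(H-1)$. For fixed $H$, the bound $\Lambda<1/\Gamma_J$ therefore cannot be relaxed by more than a factor of order $J\log J$.

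Third, the null set is needed. In the path example with positive tables, suppose $A_1$ is independent of $A_3,\dots,A_K$ given $A_2$. Use $Y_2$ as the first latent variable in place of $A_1$. Then $Y_2$ is a pure child, and $Y_1$ depends on the new latent vector only through $(Y_2,A_2)$. The tensor is unchanged, but the first two rows of $\G$ have been exchanged.

\section{Discussion}\label{sec-disc}

For almost every latent distribution, identifying the graph in a light specification requires only that each response be dispensable. A second full set of measurements is not needed, and neither are pure children, sparsity or generic tables. The proofs of Propositions \ref{prop-expand} and \ref{prop-tangent} do not use the product structure of $\cA$, so they apply to any finite mixture of product distributions with the leave-one-out property.

Three questions remain open. One is whether the logarithm in $\Gamma_n$ can be removed. Another is which structured families of latent distributions avoid the exceptional set. The third is to find an efficient recovery algorithm when the ranks of unfoldings carry no information.

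\clearpage
\section*{Supplementary Material}
\appendix

Section A proves Propositions \ref{prop-expand} and \ref{prop-tangent} and the two theorems. Section B proves the lemmas and the remaining propositions.

\section{Proofs of the Main Results}

We use four lemmas. For subspaces $\cX,\cY$ of an algebra, $\cX\cY$ denotes the span of all products $xy$ with $x\in\cX$ and $y\in\cY$.

\begin{lemma}\label{lem-product}
If Assumption \ref{as-loo} holds on $S$, the only product tensors in $\cW$ are the $t_a$.
\end{lemma}

\begin{lemma}\label{lem-growth}
Let $\cR$ be a finite-dimensional commutative real algebra with unit. Let $\cL_1,\dots,\cL_n$ be subspaces containing $1$, and put
\[
\cU=\cL_1\cdots\cL_n,\qquad \Phi(\cZ)=\sum_{j=1}^n(\dim\cL_j\cZ-\dim\cZ).
\]
Then there is a subspace $\cX\subseteq\cU$ with
\[
(\dim\cU-\dim\cX)+(\dim\cU\cX-\dim\cX)\le\log_2(en)\,\Phi(\cU).
\]
\end{lemma}

\begin{lemma}\label{lem-ideal}
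In the setting of Lemma \ref{lem-growth}, let $n\ge2$ and $\dim\cL_j\le V$. Let $\cI$ be an ideal of dimension $M$ and codimension $N$. Suppose that
\begin{itemize}
\item[(i)] each $\cU_{-j}=\prod_{i\ne j}\cL_i$ maps onto $\cR/\cI$, and
\item[(ii)] some $g\in\cU\cap\cI$ satisfies $g\,\cU=\cI$.
\end{itemize}
Then $\dim\cU\ge N+M/\Gamma_n$.
\end{lemma}

\begin{lemma}[cf.\ \citealp{kivva2021}]\label{lem-graph}
Two models that satisfy Assumption \ref{as-distinct} and have the same latent classes have the same graph.
\end{lemma}

\subsection{Proof of Proposition \ref{prop-expand}}

Write $x_b=\bigotimes_j x_{b,j}$. Let $\cR=\R^{\cA}\times\R^M$ with coordinatewise multiplication, and let $\cI=\{0\}\times\R^M$. For $j\in S$ and each category $y$, define
\[
z_{j,y}=\big((\theta_j(a)_y)_{a\in\cA},\ ((x_{b,j})_y)_{b\in[M]}\big)\in\cR .
\]
Let $\cL_j$ be the span of these $V$ elements. It contains $\sum_yz_{j,y}=1$. The products $\prod_jz_{j,y_j}$ are exactly the rows of the matrix $(\PP,x_1,\dots,x_M)$, so $\cU$ is its row space.

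The image of $\cU_{-j}$ in $\cR/\cI=\R^{\cA}$ is the row space of $\PP_{S\setminus\{j\}}$. Thus condition (i) of Lemma \ref{lem-ideal} is Assumption \ref{as-loo}.

By Lemma \ref{lem-product}, $x_b\notin\cW$ for each $b$. A linear functional that vanishes on $\cW$ but not at $x_b$ gives an element of $\cU\cap\cI$ whose $b$th coordinate is nonzero. A real vector space is not a finite union of proper subspaces, so some $g\in\cU\cap\cI$ is nonzero in all $M$ of these coordinates. The $x_b$ are linearly independent, so $\cU$ projects onto $\R^M$. Hence $g\,\cU=\cI$, which is condition (ii). Lemma \ref{lem-ideal} gives the result.\qed

\subsection{Proof of Proposition \ref{prop-tangent}}

Let $E$ be the set of moved configurations. Put
\[
\cR=\prod_{a\notin E}\R\ \times\ \prod_{a\in E}\R[\varepsilon]/(\varepsilon^2),
\qquad z_{j,y}=\big(\theta_j(a)_y+\varepsilon\,v_j(a)_y\big)_{a\in\cA}.
\]
Let $\cI$ be the ideal of elements with all constant terms zero. It has dimension $M$ and codimension $N$. Define $\cL_j$ as the span of the $z_{j,y}$, which again sum to $1$. By the product rule, $\cU$ is the row space of $(\PP,\dot\PP(v))$, after we drop the columns of $\dot\PP(v)$ outside $E$, which are zero. Condition (i) is again Assumption \ref{as-loo}.

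For $a\in E$, choose $j,y$ with $v_j(a)_y\ne0$. By (i), some $u\in\cU_{-j}$ equals the indicator of $a$ modulo $\cI$. The element $(z_{j,y}-\theta_j(a)_y\cdot1)\,u$ lies in $\cU\cap\cI$, and its component at $a$ is $\varepsilon v_j(a)_y\neq0$. Therefore some $g\in\cU\cap\cI$ has a nonzero component at every $a\in E$. Since $\cU$ maps onto $\cR/\cI$, we get $g\,\cU=\cI$. Apply Lemma \ref{lem-ideal}.\qed

\subsection{Proof of Theorem \ref{thm-main}}

Take $S=[J]$ and write $\Gamma=\Gamma_J$. If $K'<K$, add independent uniform latent variables without children, so that the competitor's configurations are also indexed by $\cA$. Let $t'_b$ be its product tensors and $\cW'$ their span. Let $E$ be the set of $b$ for which $t'_b$ is not one of the $t_a$. For $b\notin E$, define $\sigma(b)$ by $t'_b=t_{\sigma(b)}$. There are finitely many possible pairs $(E,\sigma)$.

Suppose $E=\varnothing$. The $t_a$ are linearly independent, so $\nu_a=\sum_{b:\,\sigma(b)=a}\nu'_b$. As $\nu$ is positive, $\sigma$ is onto, and hence bijective. In particular the $t'_b$ are distinct, so no variable was added and $K'=K$. The models have the same latent classes, and Lemma \ref{lem-graph} gives the statement on graphs.

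It remains to fix $(E,\sigma)$ with $E\neq\varnothing$, and to show that only a null set of $\nu$ admits a competitor of this type.

\emph{Step 1: the competitor has few free parameters.} We use a trace bound of the kind found in \citet{donoho1989}. Let $\Pi$ be the projector onto $\cF_j$, and $\Pi_E$ the projector onto its subspace of functions vanishing outside $E$. Since $\Pi-\Pi_E$ is positive semidefinite, that subspace has dimension
\[
\operatorname{tr}\Pi_E=\sum_{b\in E}(\Pi_E)_{bb}\le\sum_{b\in E}\Pi_{bb}\le h_j|E|.
\]
For $b\notin E$ we have $f_j(\eta_j(b))=\theta_j(\sigma(b))$, which fixes $\eta_j(b)$ because $f_j$ is injective. So the parameters $\eta$ of all competitors of this type lie in one affine space $\cE$, with
\begin{equation}\label{eq-few}
\dim\cE\le\Lambda|E|<|E|/\Gamma .
\end{equation}

\emph{Step 2: the competitor imposes many equations.} Let $M\le|E|$ be the dimension of the span of the $t'_b$ with $b\in E$. Then $\dim\cW'\le N-|E|+M$. By Proposition \ref{prop-expand}, $\dim(\cW+\cW')\ge N+M/\Gamma$. Since $\dim\cW=N$ and $\Gamma\ge1$,
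\begin{equation}\label{eq-many}
\dim(\cW\cap\cW')\le N-|E|+M(1-1/\Gamma)\le N-|E|/\Gamma .
\end{equation}

\emph{Step 3: comparison of dimensions.} For a given competitor, choose $B\subseteq\cA$ such that $(t'_b)_{b\in B}$ is a basis of $\cW'$. Form the matrix $\mathbf D(\eta)=(\PP,\,(-t'_b(\eta))_{b\in B})$, and choose a set $R$ of rows forming a basis of its row space. The kernel of $\mathbf D(\eta)$ is isomorphic to $\cW\cap\cW'$, so \eqref{eq-many} gives
\[
N+|B|-|R|\le N-|E|/\Gamma.
\]
This kernel contains a vector $(\nu,c')$, because $\PP\nu\in\cW'$.

There are finitely many such pairs $(B,R)$. Fix one. Consider all $(\eta,c,c')\in\cE\times\R^N\times\R^B$ such that the rows $R$ of $\mathbf D(\eta)$ are linearly independent and annihilate $(c,c')$. By the implicit function theorem, they form a $C^1$ manifold of dimension $\dim\cE+N+|B|-|R|$. By \eqref{eq-few}, this is less than $N$. The projection of the manifold to the coordinate $c$ is therefore null in $\R^N$. It is also invariant under scaling, so it meets the simplex in a null set. The finite union of these sets contains every $\nu$ that admits a competitor with $E\ne\varnothing$.\qed

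\subsection{Proof of Theorem \ref{thm-free}}

Let $\Q(\Theta)$ be the field generated by the entries of $\Theta$. Define $\cN(\Theta)$ as the set of $\nu$ whose $N-1$ free coordinates are algebraically dependent over $\Q(\Theta)$. The field is countable, so this set is null. If $\nu\notin\cN(\Theta)$, a homogeneous polynomial over $\Q(\Theta)$ that vanishes at $\nu$ vanishes on the simplex, and hence identically.

In Steps 1 and 2 all tensors are taken on $S$. Assumption \ref{as-loo} holds on $S$ in case (b) as well, because a Kronecker product of matrices of full column rank has full column rank.

\emph{Step 1: if $x$ is a product tensor and $\dot\PP(v)\nu\in\cW+\R x$, then $v=0$.}

\emph{Case (a).} Suppose $v\ne0$. Let $v$ move $M$ configurations, and put $\rho=\rank(\PP,\dot\PP(v))-N$. Let $s_j$ be the number of configurations of $\co(j)$ at which $v_j$ is nonzero, and let $s=\sum_js_j$. Then $s_j\le MH^{d-K}$ for every $j$, and $s_j\ge1$ for some $j$. It follows that $s+n\le2nMH^{d-K}$.

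Rescale $v$ so that one of its $s(V-1)$ free entries equals one. The field $F$ generated over $\Q(\Theta)$ by $v$ and $x$ then has transcendence degree at most $(s+n)(V-1)-1$. The linear space $\{c:\dot\PP(v)c\in\cW+\R x\}$ has dimension at most $N-\rho+1$. Its section by $\sum_ac_a=1$ contains $\nu$, is defined over $F$, and has dimension at most $N-\rho$. Adding transcendence degrees gives
\[
N-1\le(s+n)(V-1)-1+N-\rho .
\]
Together with Proposition \ref{prop-tangent}, this yields
\[
M/\Gamma_n\le\rho\le2n(V-1)MH^{d-K},
\]
contrary to (a).

\emph{Case (b).} Let $\mathbf C_j$ be the $V\times H$ table of $j\in S$. It has a left inverse $\mathbf R_j$ with $\mathbf 1^\top\mathbf R_j=\mathbf 1^\top$: add $H^{-1}\mathbf 1(\mathbf 1^\top-\mathbf 1^\top\mathbf R)$ to any left inverse $\mathbf R$. Apply $\mathbf R_j$ in each mode $j$. The tables become identity matrices, $x$ remains a product tensor, and $v$ becomes the perturbation $w_j=\mathbf R_jv_j$. In these coordinates, let $\xi$ be a multiple of $x$ such that $\dot\PP(w)\nu-\xi\in\cW$.

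Let $i_k,j_k$ be the two children of $A_k$ in $S$. Say that a word $(y_j)_{j\in S}$ has a mismatch at $k$ if $y_{i_k}\ne y_{j_k}$. Elements of $\cW$ vanish at every word with a mismatch, and $\dot\PP(w)\nu$ vanishes at every word with two mismatches. So $\xi$ vanishes at words with two mismatches.

Fix $k$ and $h\neq h'$. For a configuration $z$ of the other latent variables, consider the word with $(y_{i_k},y_{j_k})=(h,h')$ and $y_{i_l}=y_{j_l}=z_l$ for $l\neq k$. The value of $\xi$ at this word is
\begin{equation}\label{eq-pure}
\nu_{(h',z)}\,w_{i_k}(h')_h+\nu_{(h,z)}\,w_{j_k}(h)_{h'} .
\end{equation}
This is nonzero for at most one $z$. Indeed, the support of $\xi$ is a Cartesian product. If it contained the words for $z$ and $z'$ with $z_l\ne z'_l$, it would contain a word with mismatches at both $k$ and $l$.

Since $H^{K-1}\ge3$, \eqref{eq-pure} vanishes at two different $z,z'$. As $\nu\notin\cN(\Theta)$, we have $\nu_{(h',z)}\nu_{(h,z')}\ne\nu_{(h,z)}\nu_{(h',z')}$. Hence $w_{i_k}(h')_h=w_{j_k}(h)_{h'}=0$. All off-diagonal entries of $w$ vanish and its columns sum to zero, so $w=0$.

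Thus $\mathbf R_jv_j(h)=0$ for every allowed choice of $\mathbf R_j$. We may add $\alpha\beta^\top$ to $\mathbf R_j$ whenever $\mathbf 1^\top\alpha=0$ and $\beta^\top\mathbf C_j=0$. So $\beta^\top v_j(h)=0$ for all such $\beta$, which means $v_j(h)=\mathbf C_jc$ for some $c$. Then $c=\mathbf R_jv_j(h)=0$, and $v=0$.

\emph{Step 2: each competing class agrees on $S$ with a true class.} Let $\cZ$ be the sum of $\cW$ and the linear space of all $\dot\PP(v)\nu$. We use the following fact \citep[Chapter VIII, \S5]{lang2002}. If elements of a field of characteristic zero are algebraically independent over a subfield, there is a derivation of the field that vanishes on the subfield and takes any prescribed values at those elements.

Fix a competing configuration $b_0$, and let $b\neq b_0$. Since $\nu'\notin\cN(\Theta')$, there is a derivation $\partial$ of $\R$ that vanishes on $\Q(\Theta')$, has $\partial\nu'_b=1$ and $\partial\nu'_{b_0}=-1$, and vanishes at the other coordinates of $\nu'$. The family $\partial\Theta=(\partial\theta_j(a))_{j\in S}$ is a perturbation. Applying $\partial$ to $\sum_c\nu'_ct'_c=\PP\nu$ gives
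\[
t'_b-t'_{b_0}=\PP\,\partial\nu+\dot\PP(\partial\Theta)\nu\in\cZ .
\]
Also $t'_{b_0}=\PP\nu-\sum_b\nu'_b(t'_b-t'_{b_0})\in\cZ$. So every $t'_b$ is congruent modulo $\cW$ to some $\dot\PP(v)\nu$. Step 1 gives $v=0$, and hence $t'_b\in\cW$. By Lemma \ref{lem-product}, there is a map $\pi$ with $\theta'_j(b)=\theta_j(\pi(b))$ for all $j\in S$.

\emph{Step 3: the remaining responses.} Since the $t_a^S$ are linearly independent, equality of the full tensors gives, for each $a$,
\begin{equation}\label{eq-fibre}
\sum_{b:\,\pi(b)=a}\nu'_b\bigotimes_{j\notin S}\theta'_j(b)=\nu_a\bigotimes_{j\notin S}\theta_j(a).
\end{equation}
Thus $\pi$ is onto. Suppose $b_1\neq b_2$ both map to $a$. They differ in a latent variable, which has two children $i,j$. By Assumption \ref{as-distinct}, $\theta'_i(b_1)\ne\theta'_i(b_2)$ and $\theta'_j(b_1)\ne\theta'_j(b_2)$. In particular $i,j\notin S$.

By \eqref{eq-fibre}, the matrix $\sum_{b:\,\pi(b)=a}c_b\,\theta'_i(b)\theta'_j(b)^\top$ has rank one at $c=\nu'$. Its $2\times2$ minors are homogeneous polynomials in $c$ over $\Q(\Theta')$, so they vanish identically. But the matrix has rank two when $c$ is the indicator of $\{b_1,b_2\}$, because two distinct probability vectors are linearly independent. This contradiction shows that $\pi$ is bijective. Now \eqref{eq-fibre} shows that the models have the same latent classes, and Lemma \ref{lem-graph} completes the proof.\qed

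\section{Proof of Supporting Results}

\subsection{Proof of Lemma \ref{lem-product}}

Let $\bigotimes_jx_j=\PP c$, and choose $a$ with $c_a\neq0$. Fix $j$, and contract mode $j$ with any $\beta$ orthogonal to $x_j$. This gives
\[
0=\sum_b c_b\,(\beta^\top\theta_j(b))\,t_b^{S\setminus\{j\}}.
\]
By Assumption \ref{as-loo}, $\beta^\top\theta_j(a)=0$. So $\theta_j(a)$ is proportional to $x_j$, and the two are equal because both sum to one. This holds for every $j$.\qed

\subsection{Proof of Lemma \ref{lem-growth}}

Put $\lambda=1/\log_2(en)=\ln2/(1+\ln n)$. Choose $\cX\subseteq\cU$ minimizing $\Phi(\cX)-\lambda\dim\cX$, a function that takes finitely many values. Comparison with $\cU$ gives
\begin{equation}\label{eq-first}
\lambda(\dim\cU-\dim\cX)\le\Phi(\cU)-\Phi(\cX).
\end{equation}

Let $\cZ$ be any subspace and $c\in\cR$. Put $\cZ^+=\cZ+c\cX$ and $\cY=\{x\in\cX:cx\in\cZ\}$. Then $\dim\cZ^+-\dim\cZ=\dim\cX-\dim\cY$. By commutativity, multiplication by $c$ maps $\cL_j\cX$ onto $\cL_j\cZ^+/\cL_j\cZ$ and sends $\cL_j\cY$ to zero. Hence
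\[
\dim\cL_j\cZ^+-\dim\cL_j\cZ\le\dim\cL_j\cX-\dim\cL_j\cY .
\]
Summing over $j$ and using the minimality of $\cX$,
\[
\Phi(\cZ^+)-\Phi(\cZ)\le\Phi(\cX)-\Phi(\cY)\le\lambda(\dim\cX-\dim\cY)=\lambda(\dim\cZ^+-\dim\cZ).
\]
Let $\mathcal C$ be a subspace containing $1$. Start from $\cZ=\cX$ and let $c$ run through a basis of $\mathcal C$. The inequalities add up to
\begin{equation}\label{eq-petridis}
\Phi(\mathcal C\cX)\le\Phi(\cX)+\lambda(\dim\mathcal C\cX-\dim\cX).
\end{equation}

Now set $\cX_0=\cX$. For $0\le i<n$, set $\cX_{i+1}=\cL_j\cX_i$, where $j$ gives the smallest increase in dimension among the $n-i$ indices not yet used. All terms of $\Phi$ are nonnegative, so this increase is at most $\Phi(\cX_i)/(n-i)$. Put $\Psi_i=\Phi(\cX)+\lambda(\dim\cX_i-\dim\cX)$. By \eqref{eq-petridis}, $\Phi(\cX_i)\le\Psi_i$, and therefore $\Psi_{i+1}\le\Psi_i\{1+\lambda/(n-i)\}$. It follows that
\[
\Psi_n\le\Phi(\cX)\exp\{\lambda(1+\ln n)\}=2\Phi(\cX).
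\]
As $\cX_n=\cU\cX$, this says $\lambda(\dim\cU\cX-\dim\cX)\le\Phi(\cX)$. Add \eqref{eq-first}.\qed

\subsection{Proof of Lemma \ref{lem-ideal}}

Write $\dim\cU=N+\rho$. By (i), the subspace $\cU_{-j}\subseteq\cU$ has a complement $\mathcal C$ in $\cU$ of dimension at most $\rho$. Since $\cL_j\cU_{-j}=\cU$, we have $\cL_j\cU=\cU+\cL_j\mathcal C$. The space $\cL_j$ is spanned by $1$ and $V-1$ other elements, so $\dim\cL_j\cU-\dim\cU\le(V-1)\rho$. Thus $\Phi(\cU)\le n(V-1)\rho$.

Take $\cX$ from Lemma \ref{lem-growth}, and let $r=\dim\cU-\dim\cX$. The space $\cU\cX$ contains $\cX$, so by (i) its image in $\cR/\cI$ has dimension at least $N-r$. Its intersection with $\cI$ contains $g\cX$, which by (ii) has dimension at least $M-r$. Hence $\dim\cU\cX\ge N+M-2r$. As $\dim\cX=N+\rho-r$, Lemma \ref{lem-growth} gives
\[
M-\rho\le r+\dim\cU\cX-\dim\cX\le n(V-1)\log_2(en)\,\rho .
\]
Finally $n\log_2(4/e)\ge1$ for $n\ge2$, so $M\le\Gamma_n\rho$.\qed

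\subsection{Proof of Lemma \ref{lem-graph}}

The models have equally many configurations, so $K'=K$. By Assumption \ref{as-distinct}, the tuple $(\theta_j(a))_{j\in S}$ takes exactly $H^{|\co(S)|}$ values as $a$ varies. So $|\co(S)|$ is the same in both models for every $S\subseteq[J]$. The number of latent variables whose children all lie in a set $C$ is $K-|\co([J]\setminus C)|$. M\"obius inversion gives the number whose set of children is exactly $C$. These numbers determine the columns of $\G$ with their multiplicities.\qed

\subsection{Proof of Proposition \ref{prop-check}}

Fix the omitted response $j$.

(a) Successively for $r=1,\dots,K$, choose a response $i_r\ne j$ with exactly one parent outside $\{k_1,\dots,k_{r-1}\}$, and call that parent $k_r$. The $i_r$ are distinct, since $k_r$ is the last parent of $i_r$ in this order. Suppose $\sum_ac_a\bigotimes_r\theta_{i_r}(a)=0$. The first factor depends only on $a_{k_1}$, and its $H$ values are linearly independent. So the sum vanishes for each fixed $a_{k_1}$, with the first factor removed. Repeating this with $k_2,\dots,k_K$ gives $c=0$.

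(b) By \eqref{eq-hall} and Hall's marriage theorem, the latent variables can be matched to distinct children other than $j$. By invariance of domain, the image of each link is open in its hyperplane, so it contains $H$ linearly independent vectors. Choose $\eta$ so that each matched child depends only on its matched parent, through such vectors. The matched children then give a Kronecker product of rank $N$. So some $N\times N$ minor of $\PP_{[J]\setminus\{j\}}$ is a nonzero analytic function on the vector space of all $\eta$, and it vanishes only on a null set.

(c) Match each group separately to children other than $j$. Each response is matched to at most $m$ of its parents, and it can report their values without error because $V\ge H^m$. For these tables $\PP_{[J]\setminus\{j\}}$ has rank $N$. So some $N\times N$ minor is a nonzero polynomial in the free entries of the tables.\qed

\subsection{Proof of Proposition \ref{prop-necessary}}

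Let $L$ be nonempty with $|C|\le|L|$, where $C=\ch(L)$. Replace $\A_L$ by new latent variables $B_j=Y_j$, $j\in C$, each with the single pure child $Y_j$. The responses outside $C$ do not depend on $\A_L$, and they keep their tables. The new latent distribution $\mu$ is that of $(\Y_C,\A_{[K]\setminus L})$, which is positive. This model has the same tensor and satisfies Assumption \ref{as-distinct}. If its graph differs from $\G$, we are done.

Otherwise it has $K\ge2$ latent variables. Give one $j\in C$ a second parent, and perturb its table slightly so that the columns are distinct. The transition matrix $\mathbf M$ from $(\mathbf B_C,\A_{[K]\setminus L})$ to $(\Y_C,\A_{[K]\setminus L})$ is square, stochastic and close to the identity. So $\nu'=\mathbf M^{-1}\mu$ is a positive distribution. It gives the same tensor, on a graph with one more edge than $\G$.\qed

\end{document}
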